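# The Limits of Estimating Inverse-Density-Weighted Expectations When Only the Ratio of Regression to Density Is Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chu and Jacho-Chávez estimate the integral of a regression function $g$ under a smoothness condition on the ratio $g/f$ alone, where $f$ is the unknown density of the regressor. This paper determines what that condition allows. The data are i.i.d., the regressor lies in $[0,1]$, the errors are additive and independent of it, and $f$ and $g/f$ lie between $1/M$ and $M$. With normal errors of known variance and $f$ merely continuous, the minimax mean absolute error is
$$\Big(\frac{M-1}{M+1}\Big)^{(1+o(1))\log T/\log\log T},$$
and no estimator attains a polynomial rate at every fixed distribution. For other known error laws, the $\sqrt T$ rate is attainable if a logarithmic integral of the characteristic function converges, and unattainable if the error density obeys a quasi-analytic bound. These two conditions are complementary for series of independent Laplace variables. For an unknown error law, the minimax rate is found up to constants for every concave modulus of continuity of $f$.

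*JEL codes:* C13, C14

*Keywords:* Semiparametric estimation, minimax lower bound, inverse density weighting, quasi-analytic class.

## 1 Introduction

This paper asks how accurately one can estimate
$$\theta=\int g(x)\,dx=E\left[\frac{Y}{f(X)}\right],\qquad g(x)=E[Y\mid X=x],\tag{1.1}$$
from $T$ observations when the density $f$ of $X$ is unknown. Lewbel and Schennach (2007) obtain the $\sqrt T$ rate under Hölder conditions on $f$ and $g$. Holzmann and Meister (2024) need a Hölder condition on $g$ only. Chu and Jacho-Chávez (2012), henceforth CJ, propose a different relaxation. Apart from continuity, the only smoothness requirement in their limit theorem for a $k$-nearest neighbour estimator is
$$E[h'(X)^2]<\infty,\qquad h=g/f.\tag{1.2}$$
This is their Assumption (A\*2b); labels follow the manuscript version. It lets $f$ and $g$ be very rough, provided that they are rough together.

Condition (1.2) does carry information. For every interval $J$,
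$$E\left[\frac{\mathbb 1(X\in J)}{g(X)}\right]=\int_J\frac{dx}{h(x)}.\tag{1.3}$$
Without noise, one could estimate $h$ from (1.3) and then estimate $\theta=E[h(X)]$. On a short interval, this amounts to taking the *harmonic* mean of $g(X)$, whereas local averaging of $Y$ targets its arithmetic mean. With noise, the harmonic mean must be recovered by deconvolution.

We show that the value of (1.2) therefore depends on the error law. The results concern i.i.d. data on $[0,1]$ with independent additive errors, where $f$ is continuous and both $f$ and $h$ are bounded away from zero and infinity.

1. With normal errors of known variance, the minimax rate is slower than every power of $T$, and we find the exact constant in its exponent. In particular, the $\sqrt T$-consistency asserted in Theorem 2 of CJ cannot hold under their assumptions for any estimator. If $f$ has modulus of continuity of order $(\log(1/\delta))^{-\gamma}$, the rate becomes $T^{-\gamma/(2\gamma+1)+o(1)}$.
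2. With known errors $\sum_j\tau_j\zeta_j$, where the $\zeta_j$ are independent Laplace variables, the $\sqrt T$ rate is attainable if and only if $\sum_j\tau_j<\infty$. It is thus attainable for Laplace errors and unattainable for logistic errors.
3. With an unknown error law, the $\sqrt T$ rate is attainable if and only if the assumed modulus of continuity of $f$ is $O(\delta^{1/4})$.

The closest earlier negative results are those of Ritov and Bickel (1990) and Robins and Ritov (1997), who show that a finite efficiency bound guarantees no rate of convergence. For the integral of a regression function, Holzmann and Meister (2024, Theorem 3) prove a lower bound of order $T^{-1/4}$ on the root mean squared error, with normal errors and no smoothness. The threshold $1/4$ is familiar from Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2009). None of these lower bounds imposes (1.2). Under that restriction $Y$ is a noisy measurement of $f$ up to a smooth factor, and the second result shows that this can remove the need for any smoothness of $f$.

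Several tools are borrowed. A rough regression function is disguised as noise in Wang et al. (2008). Moment matching and Hermite estimators follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and Wu and Yang (2019) use polynomial approximation of $1/z$. The duality between $\sqrt T$ rates and unbiased estimation is developed by van der Vaart (1991) and Polyanskiy and Wu (2019). Jin, Mackey and Syrgkanis (2025) find a different special role for normal errors in partially linear models.

Section 2 states a general reduction to a mixture model and then the three results. Section 3 gives examples, and Section 4 concludes. The appendices contain the proofs.

## 2 Main Results

### 2.1 Basic Notations

Fix $M>1$.

**Assumption B:**

(B1) *Sampling:* The pairs $(X_t,Y_t)$, $t\le T$, are i.i.d., and $Y_t=g(X_t)+\varepsilon_t$. The error is independent of $X_t$ and has density $p$, mean zero and finite variance.

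(B2) *Density:* $X_t$ has a continuous density $f$ on $[0,1]$ with $1/M\le f\le M$.

(B3) *Ratio:* $h=g/f$ is absolutely continuous, $1/M\le h\le M$, and $\int_0^1h'^2\le M^2$.

Let $\mathcal P$ be the set of pairs $(f,h)$ satisfying (B2) and (B3). A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,1]$ with $\omega(0)=0$. The subset $\mathcal P(\omega)$ imposes $|f(x)-f(x')|\le\omega(|x-x'|)$. One example is
$$\omega_\gamma(\delta)=\{\gamma+1+\log(1/\delta)\}^{-\gamma},\qquad\gamma>0.$$

For $\mathcal P'\subset\mathcal P$ and a known error density $p$, the minimax risk is
$$R_T(\mathcal P',p)=\inf_{\hat\theta}\sup_{(f,h)\in\mathcal P'}E|\hat\theta-\theta|.$$
We write $R_T(\mathcal P',\mathcal N)$ when the supremum also runs over a class $\mathcal N$ of error densities.

Positive constants $c$ and $C$ may change from line to line. Neither they nor the $o(1)$ terms in upper bounds depend on $(f,h)$.

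### 2.2 Reduction to a Mixture Model

We construct random regression functions that oscillate rapidly and have a constant ratio $h$.

Take $[b-a,b+a]\subset[1/M,M]$ with $a>0$, and a continuous probability density $\nu\ge1/2$ on $[0,1]$. Put
$$z(s)=b+a\cos2\pi s,\qquad w=\Big(\int_0^1\frac{\nu(s)}{z(s)}\,ds\Big)^{-1}.$$
Then $w\nu/z$ is a probability density bounded below by $1/(2M^2)$. Let $\Gamma$ be its quantile function, and extend $\Lambda=z\circ\Gamma$ with period one. The function $\Lambda$ is Lipschitz with constant $4\pi M^2a$.

Let $V_0,\dots,V_K$ be independent and uniform on $[0,1)$. For $x\in I_k=[(k-1)/K,k/K]$, define
$$\xi(x)=\Lambda\big(V_{k-1}+(Kx-k+1)\{V_k-V_{k-1}\}\big),$$
where $\{\cdot\}$ is the fractional part. The definitions agree at common endpoints, and
$$|\xi(x)-\xi(x')|\le Ca\min(1,K|x-x'|).\tag{2.1}$$
Since $\{V_k-V_{k-1}\}$ is independent of $V_{k-1}$, the argument of $\Lambda$ is uniform modulo one. Hence, for every $x$ and every nonnegative measurable $\varphi$,
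$$E[\xi(x)\varphi(\xi(x))]=w\int_0^1\varphi(z(s))\nu(s)\,ds.\tag{2.2}$$

Fix a positive continuous function $g_0$, and write $\theta_0=\int g_0$ and $f_0=g_0/\theta_0$. The *oscillating prior* is the law of
$$g=g_0\xi,\qquad\theta=\int g,\qquad f=g/\theta,\qquad h\equiv\theta.$$
Let $\bar P$ be the law of the sample averaged over this prior. Let $Q$ be the law with density $f_0(x)q(y|x)$, where
$$q(y|x)=\int_0^1p\big(y-g_0(x)z(s)\big)\nu(s)\,ds.$$

**Theorem 1.** *Suppose that $p>0$, and put*
$$B=\sup_{x,\ |z-b|\le a}\int\frac{\{(z/w)\,p(y-g_0(x)z)-q(y|x)\}^2}{q(y|x)}\,dy.$$
*Then $E|\theta-\theta_0w|\le Ca/\sqrt K$. If $TB\le\sqrt K$, then also*
$$\chi^2(\bar P\,\|\,Q^{\otimes T})\le CTB/\sqrt K.$$
*The constant $C$ depends only on $M$ and $g_0$.*

**Remark 1.** For large $K$, the data look like a sample from a mixture, and $\theta/\theta_0$ is close to the harmonic mean of the mixing law. It matters that (2.2) holds at every $x$. The usual sums of disjoint bumps lack this property, because they are deterministic at the cell boundaries.

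### 2.3 Rates of Convergence under a Smooth Ratio

**Theorem 2.** *Let Assumption B hold, and let $p$ be the $N(0,\sigma^2)$ density with $\sigma>0$ known.*

*(a) As $T\to\infty$,*
$$\log R_T(\mathcal P,p)=-(1+o(1))\,\frac{\log T}{\log\log T}\,\log\frac{M+1}{M-1}.$$

*(b) For every $\gamma>0$, $R_T(\mathcal P(\omega_\gamma),p)=T^{-\gamma/(2\gamma+1)+o(1)}$.*

*(c) For every sequence of estimators $\hat\theta_T$, there is one pair $(f,h)\in\mathcal P$, with $h$ constant, such that for every $\kappa>0$,*
$$P(|\hat\theta_T-\theta|>T^{-\kappa})>1/3\quad\text{for infinitely many }T.$$

**Remark 2.** CJ work with a density that is positive on the whole line. To transfer (c) to that setting, let $f_*$ and $F_*$ be the standard normal density and distribution function. Apply the invertible transformation
$$X^*=F_*^{-1}(X),\qquad Y^*=f_*(X^*)Y.$$
The new density and regression function are $f_*\cdot(f\circ F_*)$ and $f_*\cdot(g\circ F_*)$. Their ratio is still constant, and $\theta$ is unchanged. The joint density
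$$f(F_*(x))\,p\big(y/f_*(x)-g(F_*(x))\big)$$
is bounded and continuous. Both $Y^*$ and the inverse-density-weighted error, which equals $\varepsilon/f(X)$, have all moments. All mixing coefficients vanish.

Thus (A\*1)–(A\*3) of CJ hold, while the conclusion of their Theorem 2 fails for any given rule for choosing $k$. The gap is in Step 4 of their proof, where consistency of the density estimator is used to discard a term multiplied by $\sqrt T$.

The next result treats other known error laws. Write $\hat p(t)=Ee^{it\varepsilon}$.

**Theorem 3.** *Let Assumption B hold with $p$ known.*

*(a) Suppose that $|\hat p(t)|\ge e^{-W(|t|)}$ for all $t$, where $W$ is nondecreasing and $\int_1^\infty W(t)t^{-2}dt<\infty$. Then $R_T(\mathcal P,p)=O(T^{-1/2})$.*

*(b) Suppose that $p$ is positive and infinitely differentiable, with*
$$|p^{(k)}|\le\frac{p}{\tau_1\cdots\tau_k}\quad\text{for all }k\ge1,\tag{2.3}$$
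*where $\tau_1\ge\tau_2\ge\dots>0$ and $\sum_j\tau_j=\infty$. Then $\sqrt T\,R_T(\mathcal P,p)\to\infty$.*

*(c) Let $\varepsilon=\sum_j\tau_j\zeta_j$, where the $\zeta_j$ are independent standard Laplace variables, $\tau_1\ge\tau_2\ge\dots\ge0$ and $0<\sum_j\tau_j^2<\infty$. Then $R_T(\mathcal P,p)=O(T^{-1/2})$ if and only if $\sum_j\tau_j<\infty$.*

Finally, let $\mathcal N$ be the class of all error densities with mean zero and variance at most 2.

**Theorem 4.** *Let Assumption B hold. For every modulus $\omega$,*
$$R_T(\mathcal P(\omega),\mathcal N)\asymp r_T:=\min_{K\in\mathbb N,\ K\ge T}\Big\{\omega(1/K)^2+\frac{\sqrt K}{T}\Big\}.$$
*Moreover, $\liminf_TR_T(\mathcal P,\mathcal N)>0$.*

**Remark 3.** For $\omega(\delta)=\delta^s$ with $0<s\le1$, the rate is $T^{-\min\{1/2,\,4s/(4s+1)\}}$. In general, $r_T=O(T^{-1/2})$ forces the minimizing $K$ to be $O(T)$. It therefore holds exactly when $\omega(\delta)=O(\delta^{1/4})$.

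**Remark 4.** Every lower bound above uses constant ratios only, so stronger smoothness conditions on $h$ cannot improve it. The lower bounds also hold in any time series model that contains these i.i.d. laws.

## 3 Examples

The following error laws illustrate the theorems under Assumption B.

*Example 1. Laplace errors.* Here $W(t)=\log(1+t^2)$. The $\sqrt T$ rate is attainable with no modulus of continuity for $f$ or $g$.

*Example 2. Logistic errors.* Since $\hat p(t)=\pi t/\sinh\pi t=\prod_j(1+t^2/j^2)^{-1}$, Theorem 3(c) applies with $\tau_j=1/j$. The $\sqrt T$ rate is unattainable. Changing the weights to $1/\{j\log^2(j+1)\}$ makes it attainable.

*Example 3. Student errors with more than two degrees of freedom.* Cauchy's estimate on discs of fixed radius gives $|p^{(k)}|\le C^kk!\,p$. Thus (2.3) holds with $\tau_j=1/(Cj)$, and the $\sqrt T$ rate is unattainable.

*Example 4. Normal errors versus an unknown law.* Over $\mathcal P(\omega_1)$, the rate is $T^{-1/3+o(1)}$ when the errors are known to be standard normal. It is $(\log T)^{-2}$ when their law ranges over $\mathcal N$.

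## 4 Summary and Extensions

Under Assumption B, smoothness of $g/f$ can replace smoothness of $g$ for $\sqrt T$ estimation when the error law is known and its characteristic function decays slowly enough. It cannot do so for normal, logistic or Student errors, or for an unknown error law.

We have not determined the exact rates for logistic and Student errors. The two conditions in Theorem 3 do not cover every error law. The upper bounds are proved for independent observations and for $h$ bounded away from zero, and both restrictions deserve further study.

## References

Bickel, P. J., and Y. Ritov (1988): "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, 50, 381–393.

Birgé, L., and P. Massart (1995): "Estimation of integral functionals of a density," *Annals of Statistics*, 23, 11–29.

Cai, T. T., and M. G. Low (2011): "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 39, 1012–1041.

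Chu, B., and D. T. Jacho-Chávez (2012): "$k$-nearest neighbour estimation of inverse-density-weighted expectations with dependent data," *Econometric Theory*, 28, 769–803.

Holzmann, H., and A. Meister (2024): "Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations," arXiv:2407.08494.

Hörmander, L. (1990): *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Ingham, A. E. (1934): "A note on Fourier transforms," *Journal of the London Mathematical Society*, 9, 29–32.

Ingster, Y. I., and I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jin, J., L. Mackey, and V. Syrgkanis (2025): "It's hard to be normal: the impact of noise on structure-agnostic estimation," arXiv:2507.02275.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113, 221–253.

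Lewbel, A., and S. M. Schennach (2007): "A simple ordered data estimator for inverse density weighted expectations," *Journal of Econometrics*, 136, 189–211.

Polyanskiy, Y., and Y. Wu (2019): "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Ritov, Y., and P. J. Bickel (1990): "Achieving information bounds in non and semiparametric models," *Annals of Statistics*, 18, 925–938.

Robins, J. M., and Y. Ritov (1997): "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statistics in Medicine*, 16, 285–319.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): "Semiparametric minimax rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. (1991): "On differentiable functionals," *Annals of Statistics*, 19, 178–204.

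Wang, L., L. D. Brown, T. T. Cai, and M. Levine (2008): "Effect of mean on variance function estimation in nonparametric regression," *Annals of Statistics*, 36, 646–664.

Wu, Y., and P. Yang (2019): "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Annals of Statistics*, 47, 857–883.

## Appendix A: Main Proofs

We repeatedly use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $1+\chi^2(Q_1^{\otimes T}\|Q_0^{\otimes T})=\{1+\chi^2(Q_1\|Q_0)\}^T$.

If $g_0\equiv1$, $b=1$ and $a\le(M-1)/(M+1)$, the oscillating prior is supported on $\mathcal P$. Every modulus satisfies $\min(1,K\delta)\le\omega(\delta)/\omega(1/K)$. By (2.1), the prior is therefore supported on $\mathcal P(\omega)$ if in addition
$$a\le c_1\,\omega(1/K),\tag{A-1}$$
where $c_1>0$ depends only on $M$.

**Proof of Theorem 1.** There are three steps.

**Step 1: The target.** By (2.2), $E\xi(x)=w$. Thus
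$$\theta-\theta_0w=\sum_k\int_{I_k}g_0(\xi-w)$$
is a sum of centred terms bounded by $Ca/K$. The $k$-th term depends only on $(V_{k-1},V_k)$. The variance is therefore at most $Ca^2/K$, which proves the first claim.

**Step 2: The likelihood ratio.** We use the second moment method of Ingster and Suslina (2003). Put
$$\ell_g(x,y)=\frac{\xi(x)\,p(y-g(x))}{w\,q(y|x)},\qquad u_g=\int(\ell_g-1)\,dQ=\frac{\theta}{\theta_0w}-1.$$
By (2.2), $\ell_g(x,y)$ has prior mean one at every $(x,y)$. Also $1+u_g\ge M^{-2}$ and $|u_g|\le\sqrt B$. Given $g$, one observation has density $\ell_g/(1+u_g)$ relative to $Q$.

For an independent copy $\tilde g$ of $g$, it follows that
$$1+\chi^2(\bar P\|Q^{\otimes T})=E\Big[1+\frac{D}{(1+u_g)(1+u_{\tilde g})}\Big]^T\le Ee^{M^4T|D|},$$
where
$$D=\int(\ell_g-1)(\ell_{\tilde g}-1-u_{\tilde g})\,dQ.$$

**Step 3: Concentration.** Split $D$ into the contributions $D_k$ from $x\in I_k$. The Cauchy–Schwarz inequality gives $|D_k|\le2B\sup f_0/K$. Given $\tilde g$, each $D_k$ is centred and depends only on $(V_{k-1},V_k)$.

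Apply Hoeffding's inequality separately to the odd and the even terms. This gives
$$P(\sqrt K|D|>Bx)\le4e^{-cx^2}.$$
For $\lambda=M^4TB/\sqrt K\le M^4$, we conclude that
$$Ee^{M^4T|D|}\le1+4\lambda\int_0^\infty e^{\lambda x-cx^2}dx\le1+C\lambda.\qquad\blacksquare$$

**Proof of Theorem 2.** There are five steps. Write $\rho(M)=(M+1)/(M-1)$ and $m_T=\log T/\log\log T$. If $N\sim\alpha m_T$ with $\alpha>0$, then
$$N!=T^{\alpha+o(1)},\qquad(\log T)^N=T^{\alpha+o(1)},\qquad C^N=T^{o(1)}.\tag{A-2}$$
Fix $\eta\in(0,1)$.

**Step 1: Two priors.** Use the oscillating priors with $K=T^3$ and
$$\nu_0=1,\qquad\nu_1(s)=1+\tfrac12\cos2\pi Ns.$$
Their harmonic means $w_0,w_1$ satisfy, by (B-1),
$$\frac1{w_0}=\frac1{\sqrt{b^2-a^2}},\qquad\frac1{w_1}=\frac{1+\frac12(-\rho)^{-N}}{\sqrt{b^2-a^2}},\qquad\rho=\frac{b+\sqrt{b^2-a^2}}a.$$
Hence $\Delta=\theta_0|w_0-w_1|\ge c\rho^{-N}$.

By Theorem 1 and Lemma 3(b), $\mathrm{TV}(\bar P_i,Q_i^{\otimes T})\to0$, and $\theta=\theta_0w_i+O_p(T^{-3/2})$ under prior $i$. Suppose that both priors give the class of interest probability tending to one, and that
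$$T(Ca^2)^N/N!\to0,\qquad T^{3/2}\rho^{-N}\to\infty.\tag{A-3}$$
Then Lemma 3(b) gives $\mathrm{TV}(\bar P_0,\bar P_1)\to0$. By Lemma 1, for large $T$, every estimator satisfies
$$\sup P(|\hat\theta-\theta|\ge c\rho^{-N})\ge3/8,\tag{A-4}$$
where the supremum is over that class.

**Step 2: The lower bounds in (a) and (b).** Take $g_0\equiv1$.

For (a), fix $M_1\in(1,M)$. Set $[b-a,b+a]=[1/M_1,M_1]$ and $N=\lceil(1+\eta)m_T\rceil$. Then $b^2-a^2=1$ and $\rho=\rho(M_1)$. Under both priors $\theta\to1$ in probability, so $(f,h)\in\mathcal P$ with probability tending to one. By (A-2), condition (A-3) holds. Thus $R_T\ge c\rho(M_1)^{-N}$. Let $\eta\downarrow0$ and $M_1\uparrow M$.

For (b), set $b=1$, $a=c_1\omega_\gamma(T^{-3})$ and $N=\lceil(1+\eta)m_T/(2\gamma+1)\rceil$. Condition (A-1) holds, and $a\asymp(\log T)^{-\gamma}$. Since $1/a\le\rho\le2/a$,
$$T(Ca^2)^N/N!=T^{-\eta+o(1)},\qquad\rho^{-N}=T^{-(1+\eta)\gamma/(2\gamma+1)+o(1)}.$$
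Apply (A-4) and let $\eta\downarrow0$.

**Step 3: Part (c).** The set
$$\mathcal G=\{g\in C[0,1]:M^{-1/2}\le g\le M^{1/2}\}$$
is complete in the supremum norm. Each $g\in\mathcal G$ defines a member of $\mathcal P$ through $h\equiv\theta=\int g$ and $f=g/\theta$. For positive integers $j,n$, put
$$\mathcal G_{j,n}=\{g\in\mathcal G:P_g(|\hat\theta_T-\theta|>T^{-1/j})\le1/3\text{ for all }T\ge n\}.$$
For fixed $T$, the sample law is continuous in $g$ in total variation, and $\theta$ is continuous in $g$. By Fatou's lemma, the displayed probability is lower semicontinuous. Thus $\mathcal G_{j,n}$ is closed.

Any nonempty open subset of $\mathcal G$ contains some $g_0$ whose values lie strictly between the bounds. With $b=1$ and a small fixed $a$, it contains every $g_0\xi$. Apply Step 1 with $N=\lceil2m_T\rceil$. Since $\rho^{-N}=T^{-o(1)}$, (A-4) shows that the open set is not contained in $\mathcal G_{j,n}$.

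Each $\mathcal G_{j,n}$ is therefore nowhere dense. By Baire's theorem, some $g$ lies in none of them, which proves (c).

**Step 4: The upper bound in (a).** Fix $M_2>M$. Put $N=\lfloor(1-\eta)m_T\rfloor$ and $L=\lceil T^{\eta/2}\rceil$, and split the sample in half. We use the cells $J_l$ and statistics $U_l(\cdot)$ of (B-2).

On the first half, compute $U_l(P^\sharp)$, where $P$ is the polynomial of Lemma 2 for $[M^{-2},M^2]$ and $P^\sharp$ is defined in Lemma 3(a). The oscillation of $h$ on $J_l$ is at most $M/\sqrt L$. By (1.3), the mean of this statistic is therefore $1/h(x)+o(1)$, uniformly in $l$ and $x\in J_l$. Its variance is at most $LC^NN!/T=T^{-\eta/2+o(1)}$.

Truncate the statistic to $[1/M,M]$ and call its reciprocal $d_l$. By Chebyshev's inequality and (B2), for each $l$ the event
$$g(J_l)\subset[d_l/M_2,\ d_lM_2]$$
fails with probability at most $T^{-\eta/2+o(1)}$.

Let $P_l$ be the polynomial of Lemma 2 for this interval. Its error in approximating $1/z$ on $g(J_l)$ is at most $C\rho(M_2)^{-N}$ on the event, and at most $C^N$ always. Condition on the first half, and apply (B-3) to the second half with $\psi_l=P_l^\sharp$. Taking expectations gives
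$$R_T(\mathcal P,p)\le C\rho(M_2)^{-N}+T^{-\eta/2+o(1)}.$$
The first term dominates. Let $\eta\downarrow0$ and $M_2\downarrow M$.

**Step 5: The upper bound in (b).** Put $\kappa=\gamma/(2\gamma+1)$, $L=\lceil T^\kappa\rceil$ and $N=\lfloor m_T/(2\gamma+1)\rfloor$. The oscillation of $g$ on each $J_l$ is at most $C(\log T)^{-\gamma}$.

On the first half of the sample, compute $z_l=U_l(\mathrm{id})/U_l(1)$. Truncate the denominator to $[1/M,M]$ and the ratio to $[M^{-2},M^2]$. The ratio of the two means is a weighted average of $g$ on $J_l$, and both variances are $O(L/T)$. Hence
$$\sup_{J_l}|g-z_l|\le C(\log T)^{-\gamma}$$
except with probability $CL(\log T)^{2\gamma}/T$. This probability is $O(T^{-\kappa})$ because $\kappa<1/2$.

The polynomial $P_l(z)=z_l^{-1}\sum_{j=0}^N(1-z/z_l)^j$ has coefficients bounded by $C^N$, and
$$|P_l(z)-1/z|=|1-z/z_l|^{N+1}/z.$$
By (A-2), its maximal error on $g(J_l)$ has expectation at most $T^{-\kappa+o(1)}$. Also $C^NN!/T=T^{-2\kappa+o(1)}$. Applying (B-3) to the second half with $\psi_l=P_l^\sharp$ bounds the risk by $T^{-\kappa+o(1)}$. $\blacksquare$

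**Proof of Theorem 3.** There are five steps.

**Step 1: A cutoff function.** This construction is Ingham's (1934). Under the hypothesis of (a), put
$$W_1(t)=W(t)+3\log(1+t),\qquad t_j=\inf\{t\ge1:W_1(t)\ge j\}.$$
Then
$$\sum_{j\ge1}\frac1{t_j}=\int_1^\infty\frac{\#\{j:t_j<t\}}{t^2}\,dt\le\int_1^\infty\frac{W_1(t)}{t^2}\,dt<\infty.$$
Choose $j_0$ with $\sum_{j\ge j_0}e/t_j\le M^{-2}/4$. Let $\mu$ be the law of a sum of independent uniform variables on $[-e/t_j,e/t_j]$, $j\ge j_0$.

For $|t|\ge1$, every index $j_0\le j\le W_1(|t|)$ has $t_j\le|t|$. It thus contributes a factor of modulus at most $1/e$ to the characteristic function of $\mu$. That function is consequently bounded by $Ce^{-W_1(|t|)}$.

Let $\Xi$ be the convolution of $\mu$ with the indicator of $[M^{-2}/2,M^2+1]$. It is continuous, has compact support in $(0,\infty)$, and equals one on $[M^{-2},M^2]$.

**Step 2: Part (a).** Put $F(z)=\Xi(z)/z$, and write $\tilde F(t)=\int F(z)e^{-itz}dz$. Then $\tilde F'=-i\tilde\Xi$, and $\tilde F$ vanishes at infinity. Therefore
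$$|\tilde F(t)|\le C\int_{|t|}^\infty e^{-W_1(s)}ds\le Ce^{-W(|t|)}(1+|t|)^{-2}.$$
It follows that
$$\psi(y)=\frac1{2\pi}\int\frac{\tilde F(t)}{\hat p(t)}\,e^{ity}\,dt$$
is bounded, and it is real by conjugate symmetry. By Fourier inversion, $E\psi(z+\varepsilon)=F(z)=1/z$ on $[M^{-2},M^2]$. Apply (B-3) with $\psi_l=\psi$ and $L=\lceil\sqrt T\rceil$.

**Step 3: A $\sqrt T$ rate bounds a linear functional.** Assume (2.3). The case $k=1$ gives
$$c\,p(y)\le p(y-z)\le C\,p(y)\qquad\text{for }|z|\le2.\tag{A-5}$$
Take $g_0\equiv1$, $b=1$, $a=(M-1)/(M+1)$ and $K=T^3$. For $u$ in the linear span of $\{\cos2\pi js:j\ge1\}$, define
$$\lambda(u)=\int_0^1\frac{u(s)}{z(s)}ds,\qquad\mathcal Au(y)=\int_0^1u(s)p(y-z(s))ds,\qquad\|\mathcal Au\|^2=\int\frac{(\mathcal Au)^2}{p}.$$
Fix $u$ with $\lambda(u)\ne0$, and fix $d>\|\mathcal Au\|$. Use $\nu_0=1$ and $\nu_1=1+tu$, where $t=c_0/(d\sqrt T)$. For large $T$, $\nu_1\ge1/2$.

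By (A-5), $B\le C$ and $\chi^2(Q_1\|Q_0)\le Cc_0^2/T$. Moreover, $|w_0-w_1|\ge M^{-2}t|\lambda(u)|$. For a small $c_0$ that does not depend on $u$, Theorem 1 and Lemma 1 give
$$\liminf_T\sqrt T\,R_T(\mathcal P,p)\ge c\,|\lambda(u)|/d.$$
Suppose, for a contradiction, that the left side is finite. Letting $d\downarrow\|\mathcal Au\|$ shows that $|\lambda(u)|\le C\|\mathcal Au\|$ for all $u$.

**Step 4: Part (b).** By the Hahn–Banach and Riesz theorems, there is a function $\psi$ with $\int\psi^2p<\infty$ and $\lambda(u)=\int\psi\,\mathcal Au$ for all $u$. Put
$$F(z)=\int\psi(y)p(y-z)\,dy.$$
By (2.3) and (A-5), $F$ is smooth on $(-2,2)$, with $|F^{(k)}|\le C/(\tau_1\cdots\tau_k)$.

The even periodic function $F(z(s))-1/z(s)$ is orthogonal to $\cos2\pi js$ for every $j\ge1$, so it is constant. Subtract this constant from $\psi$. Then $G(z)=zF(z)-1$ vanishes on $[1-a,1+a]$. Since $G^{(k)}=zF^{(k)}+kF^{(k-1)}$ for $k\ge1$,
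$$|G^{(k)}|\le C^{k+1}/(\tau_1\cdots\tau_k)\quad\text{on }(-2,2).$$
Lemma 5 gives $G\equiv0$. This contradicts $G(0)=-1$.

**Step 5: Part (c).** We have $\hat p(t)=e^{-W(|t|)}$, where
$$W(t)=\sum_j\log(1+\tau_j^2t^2),\qquad\int_0^\infty\frac{W(t)}{t^2}\,dt=\pi\sum_j\tau_j.$$
If the sum is finite, (a) applies.

Otherwise every $\tau_j$ is positive. The density $p_j$ of $\tau_j\zeta_j$ is absolutely continuous, with $|p_j'|=p_j/\tau_j$ almost everywhere. Let $p_{>k}$ be the density of $\sum_{j>k}\tau_j\zeta_j$, which is bounded and continuous. Then
$$p^{(k)}=p_1'*\dots*p_k'*p_{>k}.$$
Taking absolute values gives (2.3), so (b) applies. $\blacksquare$

**Proof of Theorem 4.** There are three steps.

**Step 1: Disguising the oscillation as noise.** Use the oscillating prior with $g_0\equiv1$, $b=1$, $\nu\equiv1$ and standard normal errors. By (B-1), $w=\sqrt{1-a^2}$. By Lemma 3(b), $B\le Ca^2$.

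The law $Q$ itself belongs to the model. It has $f\equiv h\equiv1$, so that $\theta=1$. Its error is $\varepsilon+a\cos2\pi S$ with $S$ uniform, which has mean zero and variance at most 2. The two target values differ by $1-w\ge a^2/2$.

By Theorem 1 and Lemma 1, the minimax risk is thus at least $ca^2$ for large $T$, provided that the prior is supported on the class and
$$Ta^2/\sqrt K\le c_0,\qquad a\sqrt K\to\infty,\tag{A-6}$$
where $c_0$ is a small constant. A small fixed $a$ and $K=T^3$ prove the claim for $\mathcal P$.

**Step 2: The lower bound for $\mathcal P(\omega)$.** Let $K_*$ be the smallest integer $K\ge T$ with $\sqrt K/T\ge\omega(1/K)^2$. Then $r_T\le2\sqrt{K_*}/T$.

If $K_*=T$, apply Lemma 1 with standard normal errors, $f\equiv1$, and the two constant ratios $1$ and $1+c/\sqrt T$. The risk is at least $c/\sqrt T\ge cr_T/2$.

Otherwise take $K=K_*-1$ and $a^2=c_0\sqrt K/T$. Then $a^2<c_0\,\omega(1/K)^2$, so $a\to0$ and (A-1) holds for small $c_0$. Since $a^2K\ge c_0\sqrt T$, (A-6) also holds. The risk is at least $ca^2$, which is at least a constant times $r_T$.

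**Step 3: The upper bound.** Let $K$ attain the minimum defining $r_T$, and put $L=\lceil1/r_T\rceil\le\sqrt T+1$. Choose a multiple $K'$ of $L$ in $[K,2K]$, and divide $[0,1]$ into $K'$ equal fine cells. Define
$$S_l=\frac{LK'}{T(T-1)}\sum_{s\ne t}\mathbb 1(X_s,X_t\text{ lie in the same fine cell of }J_l).$$
Let $\bar f$ be the average of $f$ on each fine cell. Then
$$0\le L\int_{J_l}f^2-ES_l=L\int_{J_l}(f-\bar f)^2\le\omega(1/K)^2\le r_T.$$

For real numbers $b_l$, the sum $L^{-1}\sum_lb_lS_l$ is a U-statistic of order two. Its kernel has second moment at most $M^2K'L^{-1}\sum_lb_l^2$. The conditional mean of the kernel given one argument has second moment at most $M^3L^{-1}\sum_lb_l^2$. Hoeffding's variance formula yields
$$\operatorname{var}\Big(\frac1L\sum_lb_lS_l\Big)\le C\Big(\frac1T+\frac K{T^2}\Big)\frac1L\sum_lb_l^2\le\frac{Cr_T^2}L\sum_lb_l^2.$$
The same bound holds with $U_l(1)$ or $U_l(\mathrm{id})$ in place of $S_l$.

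Apply Lemma 4 with
$$Z_l=(U_l(1),U_l(\mathrm{id}),S_l),\qquad\mu_l=L\int_{J_l}(f,\ hf^2,\ f^2).$$
Take $\Psi$ smooth, compactly supported, and equal to $u_1u_2/u_3$ on $[M^{-3},M^3]^3$. The ratio $\int_{J_l}hf^2/\int_{J_l}f^2$ is a value of $h$ on $J_l$, so condition (i) holds. The risk is at most $C(L^{-1}+r_T+Lr_T^2)\le Cr_T$. $\blacksquare$

## Appendix B: Auxiliary Results

The first lemma is the standard method of two fuzzy hypotheses; see Tsybakov (2009, Section 2.7).

**Lemma 1.** *Let $\Delta=|\vartheta_0-\vartheta_1|>0$. Suppose that under prior $i\in\{0,1\}$, with probability at least $11/12$, the parameter belongs to a given class and $|\theta-\vartheta_i|\le\Delta/4$. Suppose also that the averaged sample laws satisfy $\mathrm{TV}(\bar P_0,\bar P_1)\le1/12$. Then every estimator satisfies $\sup P(|\hat\theta-\theta|\ge\Delta/4)\ge3/8$ over the class.*

**Proof.** The two probabilities $\bar P_i(|\hat\theta-\vartheta_i|\ge\Delta/2)$ sum to at least $11/12$. Each is at most the supremum plus $1/12$. $\blacksquare$

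**Lemma 2.** *Let $0<a<b$ and $\rho=(b+\sqrt{b^2-a^2})/a$. Then*
$$\frac1{b+a\cos\phi}=\frac1{\sqrt{b^2-a^2}}\Big(1+2\sum_{j\ge1}(-\rho)^{-j}\cos j\phi\Big).\tag{B-1}$$
*Fix $A>1$. For $d\in[1/M,M]$ and $N\ge1$, there is a polynomial $P$ of degree at most $N$, with coefficients bounded by $C^N$, such that*
$$|P(z)-1/z|\le C\Big(\frac{A-1}{A+1}\Big)^N\quad\text{on }[d/A,dA].$$
*The constant depends only on $A$ and $M$.*

**Proof.** Identity (B-1) is the Fourier series of the Poisson kernel. If $[b-a,b+a]=[d/A,dA]$, then $\sqrt{b^2-a^2}=d$ and $\rho=(A+1)/(A-1)$. Truncate the series at $j=N$. Each $\cos j\phi$ is a Chebyshev polynomial in $(z-b)/a$. By the three-term recurrence, its coefficients have absolute sum at most $3^j$, which gives the coefficient bound. $\blacksquare$

For $N(0,\sigma^2)$ errors, define the Hermite polynomials by $e^{uy-\sigma^2u^2/2}=\sum_ju^jH_j(y)/j!$. They are orthogonal in $L^2(p)$, with squared norms $j!\sigma^{2j}$.

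**Lemma 3.** *Let $p$ be the $N(0,\sigma^2)$ density.*

*(a) Let $P(z)=\sum_{j\le N}c_jz^j$ with $|c_j|\le C^N$, and put $P^\sharp=\sum_jc_jH_j$. For $|z|\le M^2$,*
$$EP^\sharp(z+\varepsilon)=P(z),\qquad EP^\sharp(z+\varepsilon)^2\le C^NN!.$$

*(b) Let $\nu_0=1$ and $\nu_1=1+\frac12\cos2\pi Ns$ with $N\ge2$. Under either choice $B\le Ca^2$, and*
$$\chi^2(Q_1\|Q_0)\le C(Ca^2)^N/N!.$$
*The constants in (b) depend only on $M$, $\sigma$ and $g_0$.*

**Proof.** (a) The identity $H_j(z+\varepsilon)=\sum_i\binom jiz^{j-i}H_i(\varepsilon)$ gives mean $z^j$ and second moment at most $j!(|z|+\sigma)^{2j}$. Apply Minkowski's inequality.

(b) Fix $x$, and put $e=y-g_0(x)b$ and $v=g_0(x)(z-b)$. Then $|v|\le Ca$ and
$$\frac{p(y-g_0(x)z)}{p(e)}=G_v(e):=\exp\Big(\frac{ve}{\sigma^2}-\frac{v^2}{2\sigma^2}\Big)=\sum_j\frac{v^jH_j(e)}{j!\sigma^{2j}}.$$
Under either $\nu_i$, the variable $v$ has mean zero. Jensen's inequality thus gives $q_i(y|x)\ge c\,p(e)$.

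In $L^2(p)$, $\|G_v-1\|^2=\exp(v^2/\sigma^2)-1\le Ca^2$. Also $|z/w-1|\le Ca$. Both $(z/w)G_v$ and $q_i/p$ therefore lie within $Ca$ of one, which bounds $B$.

The function $v^j$ is a trigonometric polynomial of degree $j$ in $s$. Its means under $\nu_0$ and $\nu_1$ agree for $j<N$, and differ by at most $(Ca)^j$ otherwise. By orthogonality,
$$\int\frac{(q_1-q_0)^2}{q_0}\,dy\le C\sum_{j\ge N}\frac{(Ca)^{2j}}{j!\sigma^{2j}}\le\frac{C(Ca^2)^N}{N!}.$$
Integrate against $f_0$. $\blacksquare$

Divide $[0,1]$ into $L$ equal intervals $J_l$. For a subsample of size $n\asymp T$ and a function $\psi$, put
$$U_l(\psi)=\frac Ln\sum_t\mathbb 1(X_t\in J_l)\,\psi(Y_t).\tag{B-2}$$

**Lemma 4.** *Let $(f,h)\in\mathcal P$, and let $\Psi$ have bounded first and second derivatives. Let $Z_l$ be random vectors and $\mu_l$ fixed vectors, all of one fixed dimension. Suppose that*

*(i) $\Psi(\mu_l)=h(x_l)\,L\int_{J_l}f$ for some $x_l\in J_l$;*

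*(ii) $\operatorname{var}(L^{-1}\sum_lb_l\cdot Z_l)\le vL^{-1}\sum_l|b_l|^2$ for all fixed vectors $b_l$.*

*Then $\hat\theta=L^{-1}\sum_l\Psi(Z_l)$ satisfies*
$$E|\hat\theta-\theta|\le C\Big(\frac1L+\sqrt v+Lv+\frac1L\sum_l|EZ_l-\mu_l|\Big).$$

*In particular, suppose that fixed functions $\psi_l$ satisfy $E\psi_l(z+\varepsilon)^2\le A$ on $[M^{-2},M^2]$, where $A\ge1$. Then an estimator based on $(U_l(1),U_l(\psi_l))$ has risk at most*
$$C\Big(\frac1L+\sqrt{\frac AT}+\frac{LA}T+\frac1L\sum_l\sup_{z\in g(J_l)}\big|E\psi_l(z+\varepsilon)-1/z\big|\Big).\tag{B-3}$$

**Proof.** By (i),
$$\Big|\frac1L\sum_l\Psi(\mu_l)-\theta\Big|\le\frac ML\int_0^1|h'|\le\frac{M^2}L.$$
Replacing $\mu_l$ by $EZ_l$ changes $\Psi$ by at most $C|EZ_l-\mu_l|$. Now expand $\Psi(Z_l)$ about $EZ_l$. By (ii), the average of the linear terms has variance at most $Cv$. Taking a single nonzero $b_l$ in (ii) gives $E|Z_l-EZ_l|^2\le CLv$, which bounds the remainders.

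For (B-3), take $\mu_l=L\int_{J_l}(f,1/h)$. Let $\Psi$ be smooth, compactly supported, and equal to $u_1/u_2$ on $[1/M,M]^2$. The mean value theorem for integrals gives (i). Independence of the observations gives (ii) with $v=CA/T$. Identity (1.3) bounds $|EZ_l-\mu_l|$ by $M$ times the supremum in (B-3). $\blacksquare$

**Lemma 5** (Denjoy–Carleman). *Let $\tau_1\ge\tau_2\ge\dots>0$ with $\sum_j\tau_j=\infty$. Let $G$ be smooth on an open interval, with $|G^{(k)}|\le C^{k+1}/(\tau_1\cdots\tau_k)$ for all $k\ge0$. If $G$ and all its derivatives vanish at one point, then $G\equiv0$.*

**Proof.** Apply Hörmander (1990, Theorem 1.3.8) to the logarithmically convex sequence $(\tau_1\cdots\tau_k)^{-1}$. $\blacksquare$
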